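# Optimal grouping bounds and grouped selection for the elastic net

Claude

*Autonomous unpublished manuscript*

**Summary.** Zou and Hastie bounded the difference between two elastic net coefficients in terms of the correlation of their predictors. We find the best possible form of this inequality, and determine exactly which coefficients a group can receive for every number of predictors and every pair of penalties. We then pass from similar coefficients to joint selection. For any design and Gaussian noise, we bound the probability that only part of a group is selected. The bound has no explicit dependence on the sample size or the number of predictors, and its order is optimal for every strongly correlated group. In particular, a tight null group of $k$ predictors with common correlation $\rho$, fitted alone, is kept or dropped as a whole precisely when the ridge parameter dominates $k\sqrt{(1-\rho)\log k}$.

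*Keywords*: Elastic net; Gaussian width; Grouped selection; Grouping effect; $p\gg n$ problem; Stein's lemma

## 1. Introduction and motivation

Let $y\in\mathbb R^n$ be a response and let $X=(x_1|\dots|x_p)$ have centred columns of unit length. For $\lambda_1\ge0$ and $\lambda_2>0$, the naïve elastic net estimate is

$$\hat\beta=\arg\min_\beta\ |y-X\beta|^2+\lambda_2|\beta|^2+\lambda_1|\beta|_1, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. The corrected estimate is $(1+\lambda_2)\hat\beta$ and selects the same variables. Theorem 1 of Zou and Hastie (2005) states that, if $\hat\beta_i\hat\beta_j>0$ and $\rho=x_i^Tx_j$, then

$$|\hat\beta_i-\hat\beta_j|\le \frac{\sqrt{2(1-\rho)}}{\lambda_2}\,|y|. \tag{2}$$

Their statement has $|y|_1$; we compare with the stronger Euclidean version that their proof gives.

Zhou (2013) removed the sign condition. Similar inequalities are known for other penalties (Ahsen *et al.*, 2017; Wang *et al.*, 2017; Tomo, 2024) and other likelihoods (Zhang and Jia, 2017; Han *et al.*, 2026). Three questions remain for estimate (1).

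(a) How far apart can the coefficients really be?

(b) In noisy data $|y|$ grows like $\sqrt n$. Must the bound grow with it?

(c) Once one member of a group is selected, are the others selected too?

Question (c) is the one that motivated the elastic net, and inequality (2) does not answer it, since a small coefficient is close to a zero coefficient. Sign consistency results (Jia and Yu, 2010) give an answer under irrepresentability and signal strength conditions. Exact ties can be forced by changing the penalty (Bondell and Reich, 2008; Figueiredo and Nowak, 2016). We know of no earlier answer for the elastic net with an arbitrary design and mean.

Section 2 settles question (a). Section 3 treats questions (b) and (c) and contains our main result, theorem 4. Section 4 gives a matching lower bound. All proofs are in Appendix A.

## 2. The exact grouping effect

### 2.1. The residual

Put $\tau=\lambda_1/2$ and $\operatorname{soft}(t)=\operatorname{sgn}(t)(|t|-\tau)_+$. Write $r=y-X\hat\beta$ and $A=\{l:\hat\beta_l\ne0\}$. Throughout, $G=\{1,\dots,k\}$, $k\ge2$, is a group of predictors, with matrix $X_G$. The following facts are standard; see Tibshirani and Taylor (2012) for the derivative.

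*Lemma 1.*

(a) The estimate is characterized by $\lambda_2\hat\beta_l=\operatorname{soft}(x_l^Tr)$ for all $l$.

(b) Both $r$ and $\hat\beta$ are odd functions of $y$, and any two responses satisfy
$$(y-y')^T(r-r')\ge|r-r'|^2+\lambda_2|\hat\beta-\hat\beta'|^2. \tag{3}$$
In particular, $r$ is 1-Lipschitz.

(c) The set of $y$ for which $r$ lies in a given hyperplane is Lebesgue null. Near almost every $y$, the residual is affine with derivative $J=(I+X_AX_A^T/\lambda_2)^{-1}$.

### 2.2. Optimal constants

For $\kappa\ge0$ define

$$\psi(\kappa)=\max_{0\le t\le\kappa}\frac{\sqrt t}{\lambda_2+t}=
\begin{cases}\sqrt\kappa/(\lambda_2+\kappa),&\kappa\le\lambda_2,\\ 1/(2\sqrt{\lambda_2}),&\kappa\ge\lambda_2.\end{cases}$$

*Theorem 1.* Let $\rho=x_1^Tx_2\in(-1,1)$.

(a) If $\hat\beta_1\hat\beta_2>0$, then $|\hat\beta_1-\hat\beta_2|\le\psi(1-\rho^2)\,|y|$.

(b) Whatever the signs, $|\hat\beta_1-\hat\beta_2|\le\sqrt2\,\psi(1-\rho)\,|y|$.

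(c) Let $\bar x$ and $\bar\beta$ be the averages of $x_j$ and $\hat\beta_j$ over $G$, and let $\kappa$ be the largest eigenvalue of $\sum_{j\in G}(x_j-\bar x)(x_j-\bar x)^T$. Then
$$\sum_{j\in G}(\hat\beta_j-\bar\beta)^2\le\psi(\kappa)^2|y|^2.$$

Fix any $(\lambda_1,\lambda_2)$ and let the response and the other predictors vary. The constants in (a) and (b) are best possible when $n\ge4$. The constant in (c) is best possible when $n\ge k+2$ and $X_G^TX_G$ is non-singular with equal row sums.

Parts (a) and (b) are strictly stronger than inequality (2). For $\rho=0.9$ and $\lambda_2=0.01$, the constant $44.7$ in (2) becomes $5$ in (a) and $7.07$ in (b). Sharpness also shows that a correlation of $1-\lambda_2$ guarantees no more than any smaller correlation does. For an equicorrelated group $\kappa=1-\rho$, so the total scatter of the coefficients is bounded independently of $k$.

### 2.3. All attainable coefficients

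The constants above are uniform in $p$ and in the size of $y$. The next theorem gives the full dependence on these quantities and on $\lambda_1$. For $0\ne b\in\mathbb R^k$ put

$$P=\lambda_2|b|^2+\tau|b|_1,\qquad Q=|X_Gb|^2,\qquad \eta_0=\min\{|z|:\operatorname{soft}(X_G^Tz)=\lambda_2b\}.$$

If no such $z$ exists, then $\hat\beta_G=b$ is impossible by lemma 1.

*Theorem 2.* Let $n\ge k+2$ and $m\ge0$, and suppose that such a $z$ exists. Consider all centred responses and all choices of $m$ further standardized predictors for which $\hat\beta_G=b$. The smallest value of $|y|^2$ is

$$Y_m(b)^2=\min_{\eta\ge\eta_0,\ 0\le\varphi\le\pi/2}\left\{\Big(\eta+\frac P\eta+\omega\cos\varphi\Big)^2+\Big(\sqrt{Q-P^2/\eta^2}-\omega\sin\varphi\Big)^2\right\}, \tag{4}$$

where $\omega=m(\eta\cos\varphi-\tau)_+/\lambda_2$.

Thus, with $p=k+m$ and $|y|\le Y$, the attainable non-zero vectors are exactly those with $Y_m(b)\le Y$. Every valid grouping inequality that uses only $X_G$, $p$, the penalties and a bound on $|y|$ follows from equation (4).

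## 3. Grouped selection

### 3.1. Coefficients in the presence of noise

Assume henceforth that

$$y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\quad\sigma>0.$$

The design and penalties are fixed, and $\mu$ is arbitrary. Centring $y$ does not change $\hat\beta$, so we omit that step. The diameter and Gaussian width of the group are

$$d=\max_{i,j\in G}|x_i-x_j|,\qquad w=E\max_{i,j\in G}(x_i-x_j)^T\varepsilon.$$

If $\rho$ is the smallest correlation in $G$, then $d=\sqrt{2(1-\rho)}$. Also $\sqrt{2/\pi}\,d\le w\le2d\sqrt{\log k}$. Let $B=|\mu-E(X\hat\beta)|$ be the size of the bias of the fit.

*Theorem 3.* For every design,

$$E\max_{i,j\in G}|\hat\beta_i-\hat\beta_j|\le\frac{\sigma w+dB}{\lambda_2},$$

and

$$B^2\le\min_\beta\{|\mu-X\beta|^2+\lambda_2|\beta|^2+\lambda_1|\beta|_1\}\le|\mu|^2.$$

For a pair, this replaces $|y|$ in inequality (2) by $B+\sigma\sqrt{2/\pi}$. The noise contributes the same amount however large $n$ and $p$ are.

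### 3.2. The probability of breaking a group

Fix a level $s\ge0$ and consider the events

$$S=\{\max_{j\in G}\hat\beta_j>s\},\qquad Z=S\cap\{\min_{j\in G}\hat\beta_j\le s\}.$$

For $s=0$, the event $S$ says that some member enters with a positive sign, and $Z$ says that another member fails to follow it. Negative signs are covered by replacing $y$ with $-y$. Define the *load*

$$\ell=\sum_{l\in A}(x_l^Tx_1)^2.$$

The load is at most the size of the selected model. It is also at most the non-random quantity $\sum_{l=1}^p(x_l^Tx_1)^2$.

*Theorem 4.* Let $\theta=\Pr(S)$ and $L=\log(e/\theta)$. For every design, mean, pair of penalties and level $s$,

$$E\left(\frac{\lambda_2}{\lambda_2+\ell}\,1_Z\ \Big|\ S\right)\le\sqrt{2L}\,\Big(w+\frac{dB}\sigma\Big)+(2L+1)\,d. \tag{5}$$

Consequently, $\Pr(Z,\ \ell\le K\mid S)$ is at most $1+K/\lambda_2$ times the right-hand side.

The idea is to apply Stein's lemma to the range, over $G$, of $(\hat\beta_j-s)_+$. This range is small by the grouping effect, but its derivative in the direction $x_1$ detects the event $Z$. Stein's lemma has been used for these estimators to study degrees of freedom and model size (Zou *et al.*, 2007; Tibshirani and Taylor, 2012; Bellec and Zhang, 2021). Here it turns closeness of coefficients into joint selection.

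Call $G$ *broken* if the values $\operatorname{sgn}(\hat\beta_j)\in\{-1,0,1\}$, $j\in G$, are not all equal. A partly selected group is broken.

*Corollary 1.* For every $K\ge0$,

$$\Pr(G\text{ is broken},\ \ell\le K)\le11\Big(1+\frac K{\lambda_2}\Big)\Big(w+\frac{dB}\sigma\Big).$$

### 3.3. Many groups

When $p\gg n$, most groups are rarely selected, and summing corollary 1 over groups would be wasteful. The conditional form (5) avoids this loss.

*Corollary 2.* Consider $N$ groups, each with diameter at most $d$ and width at most $w$. Let $\nu$ be the expected number of groups containing a positive coefficient plus the expected number containing a negative one. Put $\bar L=\log(2eN/\nu)$. The number $N_{\rm br}$ of broken groups satisfies

$$\frac{E(N_{\rm br}1_{\{|A|\le K\}})}{\nu}\le\Big(1+\frac K{\lambda_2}\Big)\left\{\sqrt{2\bar L}\,\Big(w+\frac{dB}\sigma\Big)+(2\bar L+1)d\right\}.$$

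The number of candidate groups therefore enters only through a logarithm.

## 4. How much ridge penalty is needed?

The factor $1+K/\lambda_2$, the width and the signal term are all necessary. This is so for every strongly correlated group, whatever its shape. Let $\bar\Phi$ be the standard normal upper tail function.

*Theorem 5.* There is a universal constant $c>0$ with the following property. Suppose that the design consists of $G$ alone, that all its correlations are at least $1/2$, and that $s=0$. For every $(\lambda_1,\lambda_2)$ and $\xi\ge0$ there is a mean with $|\mu|=\xi\sigma$ for which $\theta\ge\bar\Phi\{\lambda_1/(\sigma\sqrt2)\}$ and

$$\Pr(Z\mid S)\ge c\min\left\{1,\ \Big(1+\frac k{\lambda_2}\Big)\sqrt L\,(w+d\xi)\right\}.$$

This matches theorem 4 up to a constant whenever $d\sqrt L\le w+d\xi$. For unconditional probabilities no restriction is needed.

*Corollary 3.* Fix a group with correlations at least $1/2$, an integer $K\ge k$, and $\lambda_2>0$, $\xi\ge0$. Take the supremum of $\Pr(G\text{ is broken})$ over all $\lambda_1$, all $|\mu|\le\xi\sigma$ and all designs containing $G$ with $\sum_l(x_l^Tx_1)^2\le K$. This supremum lies between two positive universal multiples of

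$$\min\{1,\ (1+K/\lambda_2)(w+d\xi)\}.$$

For a null group we obtain the order of the probability itself, without a supremum.

*Corollary 4.* Let $\mu=0$ and fix $\lambda_1/\sigma>0$. Along any sequence of designs consisting of one group with $0<w\to0$,

$$\Pr(\text{some but not all of }G\text{ is selected})\asymp\min\{1,\ (1+k/\lambda_2)w\}.$$

In particular, this probability tends to 0 if and only if $\lambda_2/(kw)\to\infty$.

For common correlation $\rho$, the width is $2\sqrt{1-\rho}$ times the expected maximum of $k$ independent standard normal variables. The condition becomes

$$\lambda_2\gg k\sqrt{(1-\rho)\log k}.$$

By comparison, the constant in inequality (2) is already small when $\lambda_2\gg\sqrt{1-\rho}$. Between these two scales the coefficients are close, yet the group is only partly selected with probability bounded away from 0.

## 5. Discussion

Theorems 1 and 2 complete the deterministic description of the grouping effect. Theorems 4 and 5 show that grouped selection holds in general designs, and that it needs a ridge penalty which grows with the number of selected predictors sharing the group's direction.

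The probabilistic results assume Gaussian noise and penalties that do not depend on $y$, so they do not cover cross-validation. We have not determined when the term $2Ld$ in inequality (5) can be reduced. It affects the order only for rare selection events, and has no effect on the order in corollaries 1, 3 and 4.

## Appendix A: Proofs

Write $\lambda=\lambda_2$ and $c_l=x_l^Tr$. We use three standard facts about a $C$-Lipschitz function $f$ of $\varepsilon\sim N(0,I)$.

- Stein's lemma: $E\,\partial_vf=E(v^T\varepsilon\, f)$ for every fixed $v$ (Stein, 1981).
- Concentration: $\Pr(f>Ef+Ct)\le e^{-t^2/2}$ for $t\geq0$ (Boucheron *et al.*, 2013, theorem 5.6).
- Poincaré's inequality: $\operatorname{var}(f)\le C^2$ (Boucheron *et al.*, 2013, theorem 3.20).

If $d=0$, all coefficients in $G$ agree by lemma 1, so we assume $d>0$.

### A.1. Proof of lemma 1

The optimality condition is $X^Tr=\lambda\hat\beta+\tau z$, with $z$ a subgradient of $|\cdot|_1$ at $\hat\beta$. This is part (a). Oddness follows from uniqueness of the minimizer. Next,

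$$(y-y')^T(r-r')=|r-r'|^2+(\hat\beta-\hat\beta')^T\{\lambda(\hat\beta-\hat\beta')+\tau(z-z')\},$$

and monotonicity of subgradients gives inequality (3).

By part (a), $y\mapsto r$ is a bijection with inverse $r\mapsto r+X\operatorname{soft}(X^Tr)/\lambda$. The inverse is Lipschitz, so it maps hyperplanes to null sets. Off the hyperplanes $x_l^Tr=\pm\tau$ it is locally affine with derivative $I+X_AX_A^T/\lambda$. This proves part (c).

### A.2. Proof of theorem 1

#### A.2.1. The inequalities

Suppose that $V>0$ satisfies

$$V\le|\hat\beta|,\qquad \lambda V\le\sqrt\kappa\,|r|. \tag{6}$$

Put $t=\lambda^2V^2/|r|^2\le\kappa$. Inequality (3) with $y'=0$ gives

$$|y|\ge|r|+\lambda V^2/|r|=V(\lambda+t)/\sqrt t.$$

Hence $V\le\psi(\kappa)|y|$.

For part (a), assume by symmetry that $\hat\beta_1>\hat\beta_2>0$, and take $V=\hat\beta_1-\hat\beta_2$. Since $c_2>0$,

$$\lambda V=c_1-c_2\le(x_1-\rho x_2)^Tr\le\sqrt{1-\rho^2}\,|r|.$$

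So condition (6) holds with $\kappa=1-\rho^2$.

For part (c), take $V^2=\sum_G(\hat\beta_j-\bar\beta)^2\le|\hat\beta|^2$. Soft thresholding is 1-Lipschitz, so

$$\lambda^2V^2=\frac{\lambda^2}{2k}\sum_{i,j\in G}(\hat\beta_i-\hat\beta_j)^2\le\frac1{2k}\sum_{i,j\in G}(c_i-c_j)^2=\sum_{j\in G}\{(x_j-\bar x)^Tr\}^2\le\kappa|r|^2.$$

Part (b) is the case $k=2$, where $\kappa=1-\rho$.

#### A.2.2. Sharpness

We use theorem 2, whose proof is independent of this one. Let $\Sigma=X_G^TX_G$ be non-singular, fix $b\ne0$, and put $\kappa_b=|b|^2/(b^T\Sigma^{-1}b)$. Take $0<t<\kappa_b$ and apply equation (4) to the vector $mb$, with $m\to\infty$.

The vector $X_G\Sigma^{-1}\{\lambda mb+\tau\operatorname{sgn}(b)\}$ is feasible in the definition of $\eta_0$. Therefore $\eta_0\le m\lambda|b|/\sqrt{\kappa_b}+O(1)$, and $\eta=m\lambda|b|/\sqrt t$ is admissible for large $m$.

Let $q=\sqrt{Q-P^2/\eta^2}=O(m)$ and choose $\cos\varphi=(\tau+\lambda q/m)/\eta$. Then $\omega=q$ and $\cos\varphi\to0$, so

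$$\limsup_{m\to\infty}Y_m(mb)/m\le|b|(\lambda+t)/\sqrt t.$$

Optimizing over $t$ gives data sets with $\hat\beta_G$ proportional to $b$ and $|\hat\beta_G|/|y|\geq\psi(\kappa_b)-o(1)$.

For part (a), take $b=(1,\epsilon)^T$ with $\epsilon\downarrow0$, so that $\kappa_b\to1-\rho^2$. For parts (b) and (c), equal row sums imply that $\Sigma$ has an eigenvector $b$ with zero sum and eigenvalue $\kappa$. For this vector $\kappa_b=\kappa$ and $V=|\hat\beta_G|$.

### A.3. Proof of theorem 2

Suppose that $\hat\beta_G=b$. Write $y=r+u+v$, where $u=X_Gb$ and $v=\sum_{l\notin G}x_l\hat\beta_l$. Lemma 1 gives $\eta=|r|\ge\eta_0$ and $u^Tr=P$. Thus $u$ has component $P/\eta$ along $r$, and its orthogonal component has length $\sqrt{Q-P^2/\eta^2}$. If $m=0$, this already gives $|y|\ge Y_0(b)$.

If $m\ge1$, then $|v|\le\sum_{l\notin G}|\hat\beta_l|$ implies

$$v^Tr=\sum_{l\notin G}(\lambda\hat\beta_l^2+\tau|\hat\beta_l|)\ge\lambda|v|^2/m+\tau|v|.$$

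Let $\mathcal V$ be the compact set of all $v'$ with $v'^Tr\ge\lambda|v'|^2/m+\tau|v'|$. The point $-(r+u)$ has negative inner product with $r$, so it lies outside $\mathcal V$. A nearest point $v_*\in\mathcal V$ is therefore on the boundary, where the defining inequality is an equality.

Hence $|v_*|=\omega$, where $\varphi$ is the angle between $v_*$ and $r$; take $\varphi=\pi/2$ if $v_*=0$. Resolve $r+u+v_*$ along $r$ and orthogonally to it, and apply the reverse triangle inequality to the orthogonal part. This yields $|y|\ge|r+u+v_*|\ge Y_m(b)$.

Conversely, let $(\eta,\varphi)$ attain the minimum in equation (4). A minimizer exists because the expression is continuous and at least $\eta^2$. The vector attaining $\eta_0$ lies in the span of $X_G$. Since $n\ge k+2$, we can add a centred vector orthogonal to that span to obtain $r$ with $|r|=\eta$ and $\operatorname{soft}(X_G^Tr)=\lambda b$.

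Write $u=(P/\eta^2)r+\sqrt{Q-P^2/\eta^2}\,e$, with $e$ a centred unit vector orthogonal to $r$. Let each of the $m$ further predictors equal

$$x=(r/\eta)\cos\varphi-e\sin\varphi,$$

with coefficient $(\eta\cos\varphi-\tau)_+/\lambda$. For $y=r+u+\omega x$, the conditions of lemma 1(a) hold and $|y|=Y_m(b)$.

### A.4. Proof of theorem 3

Put $q(z)=\max_{i,j\in G}(x_i-x_j)^Tz$ and $\Omega=q(r)$. The function $q$ is a seminorm bounded by $d|z|$. Lemma 1 gives $\lambda|\hat\beta_i-\hat\beta_j|\le\Omega$ for $i,j\in G$. We show that

$$E\Omega\le\sigma w+dB. \tag{7}$$

We use a known martingale method for convex ordering; compare Arnaudon *et al.* (2008). Let $f(\varepsilon)=r(\mu+\sigma\varepsilon)/\sigma$, and realize $\varepsilon$ as the value at time 1 of a Brownian motion $U$. As $f$ is 1-Lipschitz, the Clark–Ocone formula gives

$$f-Ef=\int_0^1H_t\,\mathrm dU_t,\qquad H_t=E\{\nabla f(U_1)\mid U_t\},\qquad\|H_t\|_{\rm op}\le1.$$

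For an independent Brownian motion $U'$, put $g=\int_0^1(I-H_tH_t^T)^{1/2}\,\mathrm dU'_t$. Lévy's characterization gives $f-Ef+g\sim N(0,I)$, and $E(g\mid U)=0$. By Jensen's inequality, $Eq(f-Ef)\le w$. Since $q(Er)\le dB$, inequality (7) follows.

For the bias, apply inequality (3) with $y'=\sigma\varepsilon$. Oddness gives $Er'=0$ and $E\hat\beta'=0$. Taking expectations and using Jensen's inequality,

$$B^2+\lambda|E\hat\beta|^2\le\mu^TEr.$$

Also $X^TEr=\lambda E\hat\beta+\tau Ez$ with $|Ez|_\infty\le1$. For any $\beta$, therefore,

$$\begin{aligned}\mu^TEr&\le|\mu-X\beta|B+\lambda|\beta||E\hat\beta|+\tau|\beta|_1\\&\le\tfrac12\{|\mu-X\beta|^2+\lambda|\beta|^2+\lambda_1|\beta|_1\}+\tfrac12\{B^2+\lambda|E\hat\beta|^2\}.\end{aligned}$$

Combining the last two displays proves the bound on $B$.

### A.5. Proof of theorem 4

Let $a=\tau+\lambda s$, so that $\hat\beta_j>s$ exactly when $c_j>a$. Since $r$ is continuous and onto, $\theta>0$. Define the Lipschitz function

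$$\Psi(y)=(\max_{j\in G}c_j-a)_+-(\min_{j\in G}c_j-a)_+.$$

It satisfies $0\le\Psi\le\Omega1_S$.

By lemma 1(c), outside a null set $r$ is locally affine, no $c_j$ equals $a$, and ties between the $c_j$ occur only for identical columns. Let $i$ and $j$ attain the maximum and the minimum. Then

$$\partial_{x_1}\Psi=\begin{cases}x_1^TJx_1+(x_i-x_1)^TJx_1&\text{on }Z,\\(x_i-x_j)^TJx_1&\text{on }S\setminus Z,\\0&\text{off }S.\end{cases}$$

We have $|Jx_1|\le1$, and the Cauchy–Schwarz inequality gives

$$x_1^TJx_1\ge\frac1{x_1^TJ^{-1}x_1}=\frac\lambda{\lambda+\ell}.$$

Hence $\partial_{x_1}\Psi\ge\lambda(\lambda+\ell)^{-1}1_Z-d\,1_S$. With $t=x_1^T\varepsilon$, Stein's lemma yields

$$E\Big(\frac\lambda{\lambda+\ell}1_Z\Big)\le\frac{E(t\Psi)}\sigma+d\theta\le\frac{E(t_+\Omega1_S)}\sigma+d\theta. \tag{8}$$

If a random variable $T$ satisfies $\Pr(T>x)\le e^{-x^2/2}$ for all $x\ge0$, then

$$E(T_+^21_S)\le\int_0^\infty\min(\theta,e^{-x/2})\,\mathrm dx=2\theta L.$$

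This applies to $t$. It also applies to $(\Omega-E\Omega)/(\sigma d)$, because $\Omega$ is $\sigma d$-Lipschitz in $\varepsilon$. The Cauchy–Schwarz and Minkowski inequalities now give

$$E(t_+\Omega1_S)\le\sqrt{2\theta L}\,\{\sqrt\theta\,E\Omega+\sigma d\sqrt{2\theta L}\}.$$

Insert this and inequality (7) into inequality (8), and divide by $\theta$.

### A.6. Proofs of corollaries 1 and 2

A group is broken only if $Z$, with $s=0$, occurs for $y$ or for $-y$. These two responses have the same $\ell$ and $B$. On $(0,1]$ the functions $\theta\sqrt{2L}$ and $\theta(2L+1)$ are increasing, with maxima $\sqrt2$ and 3. Corollary 1 follows from theorem 4, because $d\le w\sqrt{\pi/2}$ and $2\sqrt2+6\sqrt{\pi/2}<11$.

For corollary 2, let $\theta_1,\dots,\theta_{2N}$ be the probabilities of $S$ for all groups and both signs. They sum to $\nu$. Average the bounds of theorem 4 with weights $\theta_g/\nu$, noting that every load is at most $|A|$. Jensen's inequality gives $\sum_g(\theta_g/\nu)\log(e/\theta_g)\le\bar L$, and concavity of the square root completes the proof.

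### A.7. Proof of theorem 5

Rescale $y$ and $\lambda_1$ so that $\sigma=1$. Put $\delta=d^2/2\le1/2$ and $W=w+d\xi$, and note that $W\ge d/\sqrt2$. All correlations lie in $[1-\delta,1]$.

Take $H=G$ if $d\tau\le1/48$, and $H=\{1\}$ otherwise. Let $m=|H|$, and let $u$ be the average of the columns in $H$. Then $1-\delta\le|u|^2\le1$. Put

$$v=u/|u|,\qquad a=\tau/|u|,\qquad\gamma=1-|u|\le\delta.$$

In both cases

$$\gamma a\le W/48. \tag{9}$$

Indeed, $\gamma a\le d^2\tau/\sqrt2$ in the first case, and $\gamma=0$ in the second.

Decompose $x_j=\alpha_jv+e_j$ with $e_j\perp v$. Let $R=\max_j|e_j|=|e_{j_*}|$, which is positive because $d>0$ and all $\alpha_j>0$. Choose $\mu=-\xi e_{j_*}/R$, and define

$$t=v^Ty,\qquad\Delta=\max_j(-e_j^Ty).$$

Then $t$ is standard normal and independent of $\Delta$. Also $\Delta\ge0$, since $\sum_{j\in H}e_j=0$.

#### A.7.1. Full selection requires a margin

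If all $\hat\beta_j\le0$, then $u^Ty=u^Tr+\sum_l(u^Tx_l)\hat\beta_l\le\tau$. So $\{t>a\}\subset S$, and

$$\theta\ge\bar\Phi(a)\ge\bar\Phi(\tau\sqrt2). \tag{10}$$

Let $F=S\setminus Z$ be the event that all coefficients are positive. On $F$, let $T$ be their sum and $\beta_H$ their average over $H$, so that $T\ge m\beta_H$. Using $c_j=\tau+\lambda\hat\beta_j$ and $y=r+X\hat\beta$, we obtain

$$u^Ty\ge\tau+\lambda\beta_H+T/2,\qquad(u-x_j)^Ty\le\lambda\beta_H+\delta T.$$

The first inequality gives $t-a\ge\lambda\beta_H+T/2>0$. Since $-e_j^Ty=(u-x_j)^Ty+(\alpha_j-|u|)t$ and $\alpha_j\le1$, the second gives

$$\Delta-\gamma a\le\lambda\beta_H+\delta T+\delta(t-a).$$

Put $\Gamma=\frac15\min(1+m/\lambda,\ 1/\delta)$. Then

$$\Gamma(\Delta-\gamma a)\le\tfrac15\{\lambda\beta_H+2T+(t-a)\}\le t-a.$$

Thus $F\subset\{t\ge a+\Gamma(\Delta-\gamma a)_+\}$.

Let $\zeta=-\bar\Phi'(a)/\bar\Phi(a)$. The normal hazard rate is increasing, and $\zeta\ge\max(a,\sqrt{2/\pi})$. Hence $\bar\Phi(a+x)\le\bar\Phi(a)e^{-\zeta x}$ for $x\ge0$. By independence and inequality (10),

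$$\Pr(Z\mid S)\ge E\big[1-\exp\{-\zeta\Gamma(\Delta-\gamma a)_+\}\big]. \tag{11}$$

Integrating the hazard rate over $[0,a]$ and using inequality (10) also gives

$$L\le1+\log2+a\zeta\le4\zeta^2. \tag{12}$$

#### A.7.2. The size of the margin

Let $w_0=E\max_je_j^T\varepsilon$. The maximum is at least $(e_{j_*}^T\varepsilon)_+$, so $w_0\ge R/\sqrt{2\pi}$. As $0\le1-\alpha_j\le1-\alpha_j^2\le R^2\le R$, we have

$$d\le3R,\qquad w\le2w_0+R\sqrt{2/\pi}\le4w_0.$$

Considering the index $j_*$ alone gives $E\Delta\ge\xi R$. Since $|e_j^T\mu|\le\xi R$, also $E\Delta\ge w_0-\xi R$. Averaging these bounds with weights $2/3$ and $1/3$,

$$E\Delta\ge(w_0+\xi R)/3\ge W/12.$$

Moreover $\operatorname{var}(\Delta)\le R^2\le18\pi(E\Delta)^2$, so $E\Delta^2\le58(E\Delta)^2$. The Paley–Zygmund inequality gives $\Pr(\Delta\ge W/24)\ge1/232$. Together with inequalities (9) and (11), this shows that

$$\Pr(Z\mid S)\ge\{1-\exp(-\zeta\Gamma W/48)\}/232.$$

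If $H=G$, then inequality (12) and $W/\delta\ge\sqrt2/d\ge1$ give

$$\zeta\Gamma W\ge\tfrac1{10}\min\{1,\ (1+k/\lambda)\sqrt L\,W\}.$$

If $H=\{1\}$, then $\zeta\ge\tau$, $\Gamma\ge1/5$ and $d\tau>1/48$, so $\zeta\Gamma W\ge1/(240\sqrt2)$. In both cases the theorem follows from $1-e^{-x}\ge\min(1,x)/2$.

### A.8. Proofs of corollaries 3 and 4

Both upper bounds follow from corollary 1 and $B\le|\mu|$.

For the lower bound in corollary 3, enlarge $G$ by $K-k$ copies of $x_1$. This leaves $d$ and $w$ unchanged. Identical columns receive identical coefficients, so the enlarged group is broken exactly when $G$ is. Apply theorem 5 with $\lambda_1=\sigma$, for which $\theta\ge\bar\Phi(1/\sqrt2)$.

In corollary 4, $d\to0$, so eventually all correlations exceed $1/2$. Theorem 5 with $\xi=0$ gives the required lower bound for $\Pr(Z)$. On $Z$, either some member is omitted or two members have opposite signs. Opposite signs force $\Omega>\lambda_1$. By inequality (7), eventually $E\Omega\le\lambda_1/2$, and concentration then gives

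$$\Pr(\Omega>\lambda_1)\le\exp\{-\lambda_1^2/(8\sigma^2d^2)\}=o(w).$$

Subtracting this term does not change the order of the lower bound.
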